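# Sharp data requirements for reverse engineering discrete dynamical systems from random input vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Laubenbacher and Stigler infers the regulatory functions of a network of $n$ chemicals whose levels lie in a field with $q$ elements. Just proved that, on random inputs, a version with preprocessing finds a function of $k$ variables after $O(kq^{2k}\ln(nq))$ data points on average, while the original version with a random lex order needs exponentially many. We determine both data requirements asymptotically. With preprocessing, the worst-case requirement is $(1+o(1))\max\{k\ln n/H(q^{-k}),\,kq^k\ln q\}$, uniformly in $k$ and $q$, where $H$ is the binary entropy function. No algorithm does better. For each fixed function with unknown variable labels, preprocessing is optimal up to an additive constant. For random lex orders we find the exact exponential rate, polynomial factor and leading constant.

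## 1 Introduction

Data on biochemical networks usually consist of few measurements of many chemicals. Many models fit such data, and a reverse engineering algorithm has to choose among them. To judge an algorithm, one would like to know how many measurements it needs before it makes the right choice, and whether another algorithm could manage with fewer.

Laubenbacher and Stigler [14] model regulatory functions by polynomials over a finite field, and use a term order to select one polynomial that fits the data. This is the *LS-algorithm*. The *LS-algorithm with preprocessing* first looks for a smallest set of variables that explains the data, and then chooses the term order accordingly [12], [13].

Just [13] analyzed both algorithms for uniformly random inputs. For a function of $k$ out of $n$ variables over a field of size $q$, his Theorem 49 bounds the expected data requirement with preprocessing by
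$$q^{2k}\left(2k\ln(nq)+\frac1{1-e^{-1}}\right).$$
For iteratively canalizing functions, $2k$ can be lowered, at best to $k+1$. His Corollary 41 gives a lower bound $\Omega(c^n)$, with $c=e^{(q-1)/(4q^2)}<1.07$, for the LS-algorithm with a random lex order.

In this paper we replace these bounds by asymptotic formulas. Theorem 15 gives the worst-case requirement with preprocessing, including its leading constant, for all $k$ and $q$ at once, together with a matching lower bound for all algorithms. Theorem 17 shows that an algorithm that is told the function in advance, except for the names of its variables, saves only a bounded number of data points. Theorem 11 gives the asymptotics for random lex orders; the true base of the exponential is always at least $\sqrt q$. The main formulas are followed by simpler corollaries.

Section 2 introduces the algorithms, the questions and the tools. Section 3 contains the theorems and their proofs. Section 4 summarizes them and compares them with earlier work in learning theory and information theory.

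## 2 Mathematical background

Throughout, $F$ is a field with $q$ elements, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$. Regulatory functions are written as polynomials in monomials $x^\alpha$ with $\max\alpha<q$. Each function $F^n\to F$ has exactly one such representation. The *support* $supp(h)$ is the set of indices of the variables that occur in $h$; these are the variables on which the function depends. We write $K=supp(h)$ and, unless stated otherwise, $k=|K|$.

### 2.1 The two algorithms

Let $\bar x(1),\bar x(2),\dots$ be independent and uniform in $F^n$, and let $y(t)=h(\bar x(t))$. Put $C_m=\{\bar x(t):t\in[m]\}$ and $D_m=\{\langle\bar x(t),y(t)\rangle:t\in[m]\}$. A *model* for a data set is a function that agrees with it.

For $C\subseteq F^n$, let $I_C$ be the ideal of polynomials that vanish on $C$. Given a term order $\preceq$, a monomial is *standard for $C$* if it is not the leading monomial of an element of $I_C$. There are exactly $|C|$ standard monomials, and they form a basis of the functions on $C$ (see [9]).

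The LS-algorithm returns the unique model for $D_m$ that is a linear combination of standard monomials for $C_m$. So it returns $h$ iff every monomial of $h$ is standard. Once this holds, it continues to hold when data are added.

A set $L\subseteq[n]$ is a *dependency set* for a data set if some model has its support inside $L$. The LS-algorithm with preprocessing finds a dependency set $L$ of minimum size. It then runs the LS-algorithm with a lex order in which the variables of $L$ are the smallest. An *implementation* is any rule for making the choices that this description leaves open.

### 2.2 Standard monomials for lex orders

**Definition 1** *Consider the lex order with $x_1\prec\dots\prec x_n$. For $n=0$, the only tree is the one-point set $F^0$. For $n\ge1$ and $\alpha=(a,\beta)$, an* $\alpha$-tree *is a set $\bigcup_{b\in B}\{b\}\times Y_b$, where $B\subseteq F$ has $a+1$ elements and each $Y_b\subseteq F^{n-1}$ is a $\beta$-tree. For other lex orders, the coordinates are read in increasing order of the variables.*

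The following description is due to Cerlienco and Mureddu [8] and to Felszeghy, Ráth and Rónyai [11]. We include the short proof.

**Lemma 2** *For a lex order, $x^\alpha$ is standard for $C$ iff $C$ contains an $\alpha$-tree.*

**Proof:** We use induction on $n$. Let $C^b=\{\bar z:(b,\bar z)\in C\}$. For a monomial $x^\beta$ in $x_2,\dots,x_n$, let $N_\beta$ be the number of $b\in F$ such that $x^\beta$ is standard for $C^b$. We must show that $x_1^ax^\beta$ is standard for $C$ iff $a<N_\beta$.

Suppose $f\in I_C$ has leading monomial $x_1^ax^\beta$. The coefficient of $x^\beta$ in $f$ is a polynomial $p(x_1)$ of degree $a$. If $p(b)\ne0$, then $f(b,\cdot)\in I_{C^b}$ has leading monomial $x^\beta$. Hence $N_\beta\le a$.

So all monomials $x_1^ax^\beta$ with $a<N_\beta$ are standard. Their number is $\sum_\beta N_\beta=\sum_b|C^b|=|C|$, so there are no others. □

**Definition 3** *A set of inputs* fully resolves *$K$ if its projection to $F^K$ is onto. A data set with model $h$* determines *$h$ if its inputs fully resolve $K$ and no $L\neq K$ with $|L|\le k$ is a dependency set.*

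The next observation is implicit in the proof of Theorem 49 of [13].

**Proposition 4** *If a subset of $D_m$ determines $h$, then every implementation of the LS-algorithm with preprocessing returns $h$ on $D_m$.*

**Proof:** The set $D_m$ also determines $h$, so the variables of $K$ are made the smallest. Let $x^\alpha$ occur in $h$. Take a product set in $F^K$ with sides of sizes $\alpha(i)+1$, and extend each of its points to one point of $C_m$. The result is an $\alpha$-tree, so Lemma 2 applies. □

### 2.3 The questions

We use the random variables of [13]. Each is the first $m\geq1$ at which $h$ is returned on $D_m$, by the following procedures.

- $\lambda_{h,\preceq}$: the LS-algorithm with a fixed term order $\preceq$.
- $\lambda_{h,\mathcal L}$: the LS-algorithm with one uniformly random lex order, kept for all $m$.
- $\kappa_{h,\mathcal L}$: the LS-algorithm with a new independent random lex order for each $m$.
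- $\lambda_h^+$: an implementation of the LS-algorithm with preprocessing.

More generally, an *algorithm* $A$ is any rule, possibly randomized, that names one polynomial after each data point. It may depend on $n$, $k$ and $F$. Let $\lambda_h^A$ be the first step at which it names $h$.

**Question 5** *What are the asymptotics of $E(\lambda_{h,\mathcal L})$, $E(\kappa_{h,\mathcal L})$ and $E(\lambda_h^+)$ as $n\to\infty$?*

**Question 6** *How much data can an arbitrary algorithm save over the LS-algorithm with preprocessing?*

### 2.4 Some facts from probability

We use the Chernoff bound in the following form. If $0<\varepsilon\le1$ and $X$ is binomial with mean at least $(1+\varepsilon)\ell$, then
$$Pr(X<\ell)\le e^{-\varepsilon^2\ell/4}.\tag{1}$$
We also need some standard estimates for first passage times.

**Lemma 7** *Let $Z(m)$ be the sum of the first $m$ of a sequence of independent copies of a random variable $z$. Assume that $z$ takes finitely many values in $[0,\infty]$ and has mean $\mu>0$. For $\ell\ge0$ let $\sigma(\ell)=\min\{m\geq 0:Z(m)\ge\ell\}$.*

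*(i) If $z\le B<\infty$, then $\ell\le\mu E(\sigma(\ell))\le\ell+B$, and $E|\sigma(\ell)-\ell/\mu|=O(\sqrt\ell)$ as $\ell\to\infty$.*

*(ii) For fixed $a>1/\mu$ we have $E(\sigma(\ell)-a\ell)_+=O(1)$. For fixed $0<a<1/\mu$ we have $E(a\ell-\sigma(\ell))_+=O(1)$.*

**Proof:** For (i), combine $\ell\le Z(\sigma)\le\ell+B$ with Wald's identities $E(Z(\sigma))=\mu E(\sigma)$ and $E(Z(\sigma)-\mu\sigma)^2=Var(z)E(\sigma)$.

For (ii), first let $a>1/\mu$. If $\mu=\infty$, replace the value $\infty$ by a constant so large that the mean still exceeds $1/a$. For $m\ge a\ell$, Hoeffding's inequality gives $Pr(\sigma(\ell)>m)\le Pr(Z(m)<m/a)\le e^{-cm}$ with a constant $c>0$. Now sum over $m$. If $a<1/\mu$, the same inequality gives $Pr(\sigma(\ell)\le a\ell)\le e^{-c\ell}$, and $a\ell e^{-c\ell}$ is bounded. □

## 3 Results

### 3.1 Bounds for a fixed term order

In Subsections 3.1–3.3, $h$ is nonconstant. Put
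$$d_\alpha=\prod_i(\alpha(i)+1),\qquad d(h)=\max\{d_\alpha:x^\alpha\text{ occurs in }h\}.$$

Fix a lex order. Let $\rho(i)$ be the rank of $x_i$, where the smallest variable has rank $1$. Given $\alpha$, put $b_j=\alpha(\rho^{-1}(j))+1$. Every $\alpha$-tree has $d_\alpha$ points, and the number of $\alpha$-trees is
$$W_\alpha=\prod_{j=1}^n\binom q{b_j}^{b_1\cdots b_{j-1}}.$$
Define $\tau_\alpha=q^nW_\alpha^{-1/d_\alpha}$, so that
$$\log_q\tau_\alpha=\sum_{j=1}^n\left(1-\frac{\log_q\binom q{b_j}}{b_j\cdots b_n}\right).\tag{2}$$
Let $\tau_h$ be the maximum of $\tau_\alpha$ over the monomials of $h$.

It is convenient to let the data arrive at the times of an independent Poisson process of rate one. At time $u$, the points of $F^n$ are then present independently, each with probability $1-e^{-u/q^n}$. Let $T_\alpha$ be the time at which $x^\alpha$ becomes standard, and let $T_h$ be the maximum of $T_\alpha$ over the monomials of $h$. Since $T_h$ is the arrival time of data point number $\lambda_{h,\preceq}$, we have $E(T_h)=E(\lambda_{h,\preceq})$.

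The following inequality lets us pass through all $n$ levels of a tree without losing a constant factor at each level. The case $d=1$ of part (ii) is an instance of a comparison theorem of Bon and Păltănea [6].

**Lemma 8** *For an integer $d\ge1$ and $v>0$, define $\phi_d(v)$ by $1-e^{-\phi_d(v)}=(1-e^{-v})^d$.*

*(i) If $c\ge1$, then $\phi_d(c^{1/d}v)\le c\,\phi_d(v)$.*

*(ii) Let $1\le b\le q$ and $c=\binom qb^{1/b}$. If $X$ is binomial with $q$ trials and success probability $(1-e^{-v})^d$, then*
$$Pr(X\ge b)\ge\big(1-e^{-c^{1/d}v}\big)^{bd}.$$

**Proof:** For (i), write $1-e^{-v}=e^w$ with $w<0$. The function $\psi(w)=\ln\sum_{j\ge1}e^{jw}/j$ is convex, and
$$\ln(\phi_d(v)/v^d)=\psi(dw)-d\psi(w).$$
The derivative of the right side is $d(\psi'(dw)-\psi'(w))\le0$. Thus $\phi_d(v)/v^d$ is nonincreasing, which proves (i).

For (ii), first let $d=1$. The two sides are distribution functions in $v$, with densities
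$$f(v)=bc^b(1-e^{-v})^{b-1}e^{-(q-b+1)v},\qquad g(v)=bc(1-e^{-cv})^{b-1}e^{-cv}.$$
The function $\ln(f/g)$ tends to $0$ as $v\to0$. Its second derivative is
$$\frac{b-1}4\left(\frac{c^2}{\sinh^2(cv/2)}-\frac1{\sinh^2(v/2)}\right)\le0.$$
Hence $f\ge g$ on an initial interval and $f\le g$ afterwards. Both densities have integral one, so $\int_0^v(f-g)\ge0$ for all $v$.

For general $d$, this case and part (i) give
$$Pr(X\ge b)\ge\big(1-e^{-c\phi_d(v)}\big)^b\ge\big(1-e^{-\phi_d(c^{1/d}v)}\big)^b,$$
which is the claim. □

**Theorem 9** *For every $n$, $F$, $h$ and every lex order $\preceq$:*

*(i) $(1-e^{-u/\tau_\alpha})^{d_\alpha}\le Pr(T_\alpha\le u)\le(u/\tau_\alpha)^{d_\alpha}$ for all $\alpha$ and all $u>0$.*

*(ii) $\frac12\tau_h\le E(\lambda_{h,\preceq})\le(1+2k\ln q)\tau_h$.*

*(iii) $Pr(\lambda_{h,\preceq}\le m)\le4m/\tau_h$ and $Pr(\lambda_{h,\preceq}>m)\le(1+2k\ln q)\tau_h/m$ for all $m\geq1$.*

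**Proof:** The upper bound in (i) is the union bound $W_\alpha(u/q^n)^{d_\alpha}$.

For the lower bound, let points be present independently with probability $1-e^{-v}$. We claim that an $\alpha$-tree is present with probability at least $(1-\exp(-W_\alpha^{1/d_\alpha}v))^{d_\alpha}$. This is clear for $n=0$. For $\alpha=(b-1,\beta)$, an $\alpha$-tree is present iff at least $b$ of the $q$ independent slices contain a $\beta$-tree. Since $d_\alpha=bd_\beta$ and $W_\alpha=\binom qbW_\beta^b$, Lemma 8(ii) gives the induction step. Now take $v=u/q^n$.

Part (i) implies
$$Pr(T_\alpha>u)\le d_\alpha e^{-u/\tau_\alpha}.\tag{3}$$
The polynomial $h$ has at most $q^k$ monomials, and each has $d_\alpha\le q^k$. Therefore
$$1-u/\tau_h\le Pr(T_h>u)\le\min\{1,q^{2k}e^{-u/\tau_h}\}.$$
Integrating the lower bound over $[0,\tau_h]$ and the upper bound over $[0,\infty)$ proves (ii).

The $m$-th arrival occurs by time $2m$ with probability at least $1/2$, independently of the data sequence. Thus $\frac12Pr(\lambda_{h,\preceq}\le m)\le Pr(T_h\le2m)\le2m/\tau_h$. The second half of (iii) is Markov's inequality. □

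A similar argument gives an upper bound for all term orders.

**Proposition 10** *For every term order $\preceq$,*
$$E(\lambda_{h,\preceq})\le\sqrt q\,(1+2k\ln q)\,q^{(1-1/d(h))n}.$$

**Proof:** Let $B=\prod_iB_i$ with $|B_i|=\alpha(i)+1$. The polynomials $\prod_{b\in B_i}(x_i-b)$ lie in $I_B$, so every standard monomial for $B$ divides $x^\alpha$. There are $|B|=d_\alpha$ standard monomials, so $x^\alpha$ is one of them.

There are $N=q^{n-|supp(\alpha)|}$ pairwise disjoint sets $B$ of this form. By Lemma 8(i),
$$Pr(T_\alpha>u)\le e^{-N\phi_{d_\alpha}(u/q^n)}\le d_\alpha\exp(-uN^{1/d_\alpha}/q^n).$$
Since $|supp(\alpha)|\le d_\alpha/2$, we have $q^nN^{-1/d_\alpha}\le\sqrt q\,q^{(1-1/d_\alpha)n}$. Now integrate as in Theorem 9(ii). □

### 3.2 The asymptotics of $E(\lambda_{h,\mathcal L})$

In this subsection and the next, $F$ and $h$ are fixed, $n\to\infty$, and implied constants may depend on $F$ and $h$.

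Let $d=d(h)$, and let $s$ be the smallest support size among the monomials of $h$ with $d_\alpha=d$. Call a monomial of $h$ *critical* if $d_\alpha=d$ and $|supp(\alpha)|=s$. Let $\mathcal A_S$ be the set of exponents of the critical monomials with support $S$.

Let $r(i)=n+1-\rho(i)$ be the rank of $x_i$ counted from the top. Write $\tau_\alpha=w_\alpha(r)\,q^{(1-1/d_\alpha)n}$. By (2),
$$\log_qw_\alpha(r)=\sum_{j=1}^n\left(\frac1{d_\alpha}-\frac{\log_q\binom q{b_j}}{b_j\cdots b_n}\right).\tag{4}$$
Let $S=supp(\alpha)\neq\emptyset$. The terms of (4) with $j<\min\rho(S)$ vanish. So $w_\alpha(r)$ depends only on the injection $r:S\to\mathbb Z^+$, and not on $n$. The $|S|$ terms with $b_j>1$ are at most $1/d_\alpha$. The remaining $\max r(S)-|S|$ terms are at most $-1/d_\alpha$. Since $2|S|\le d_\alpha$, we obtain
$$w_\alpha(r)\le q^{\,1-\max r(S)/d_\alpha}.\tag{5}$$
In particular, the sum of $w_\alpha(r)$ over all injections $r:S\to\mathbb Z^+$ is finite.

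**Theorem 11** *We have*
$$E(\lambda_{h,\mathcal L})=(c_h+o(1))\,\frac{q^{(1-1/d)n}}{n^s},$$
*where $0<c_h<\infty$ is given by*
$$c_h=\sum_{S:\,\mathcal A_S\ne\emptyset}\ \sum_{r:S\hookrightarrow\mathbb Z^+}\int_0^\infty\Big(1-\prod_{\alpha\in\mathcal A_S}\big(1-e^{-(v/w_\alpha(r))^d}\big)\Big)\,dv.$$

**Proof:** Put $\Delta=q^{(1-1/d)n}$. For a fixed set $S$, all injections $S\to[n]$ are equally likely to be the restriction of $r$, each with probability $(1+o(1))n^{-|S|}$. By (3) and (5),
$$E(T_\alpha)=O\big(n^{-|supp(\alpha)|}q^{(1-1/d_\alpha)n}\big).$$
This also holds for $\alpha=0$, where $E(T_\alpha)=1$. So dropping the noncritical monomials changes $E(T_h)$ by $o(n^{-s}\Delta)$.

Let $T_S=\max_{\alpha\in\mathcal A_S}T_\alpha$. Suppose $\alpha\in\mathcal A_S$ and $\beta\in\mathcal A_{S'}$ with $S\neq S'$. Then
$$E(\min\{T_\alpha,T_\beta\}\mid r)\le d\min\{\tau_\alpha,\tau_\beta\}\le d\Delta\,q^{\,1-\max r(S\cup S')/d}.$$
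As $|S\cup S'|>s$, the average of this over $r$ is $O(n^{-s-1}\Delta)$. Also,
$$0\le\sum_ST_S-\max_ST_S\le\sum_{S\neq S'}\min\{T_S,T_{S'}\}.$$
It follows that
$$E(\lambda_{h,\mathcal L})=\sum_SE(T_S)+o(n^{-s}\Delta).\tag{6}$$

Now fix $S$, condition on a fixed injection $r:S\to\mathbb Z^+$, and put $R=\max r(S)$. Split $F^n$ into $N=q^{n-R}$ blocks according to the values of the $n-R$ smallest variables. The blocks are independent, and their size $q^R$ is fixed. For $\alpha\in\mathcal A_S$, every $\alpha$-tree lies within one block, and each block has $W_\alpha/N$ of them. Here $W_\alpha=q^nw_\alpha(r)^{-d}$.

At time $v\Delta$, with $v>0$ fixed, each point is present with probability $p\sim vq^{-n/d}$. A set is an $\alpha$-tree for at most one $\alpha$, and two distinct trees with $d$ points cover at least $d+1$ points. So for $\mathcal B\subseteq\mathcal A_S$, a given block contains a present $\alpha$-tree for some $\alpha\in\mathcal B$ with probability
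$$\sum_{\alpha\in\mathcal B}\frac{W_\alpha}Np^d+O(p^{d+1})=\frac1N\Big(\sum_{\alpha\in\mathcal B}(v/w_\alpha(r))^d+o(1)\Big).$$
Thus the probability that $T_\alpha>v\Delta$ for all $\alpha\in\mathcal B$ tends to $\prod_{\alpha\in\mathcal B}e^{-(v/w_\alpha(r))^d}$. Inclusion-exclusion gives
$$Pr(T_S>v\Delta\mid r)\to1-\prod_{\alpha\in\mathcal A_S}\big(1-e^{-(v/w_\alpha(r))^d}\big).$$

By (3), the left side is at most $d\sum_{\alpha\in\mathcal A_S}e^{-v/w_\alpha(r)}$. By (5), this bound is finite after integrating over $v$ and summing over $r$. Dominated convergence and (6) finish the proof. □

**Corollary 12** *The expected value $E(\lambda_{h,\mathcal L})$ is $\Theta(n^{-s}q^{(1-1/d)n})$. If $F=\mathbb F_2$, then $s=\deg h$ and $d=2^s$. In that case, if $h$ has $N$ monomials of degree $s$, then*
$$c_h=N\,s!\;\Gamma(1+2^{-s})\;2^{s/2^s}\prod_{i=0}^{s-1}\big(1-2^{\,2^{-s}-2^{-i}}\big)^{-1}.$$

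**Proof:** Over $\mathbb F_2$ each nonempty $\mathcal A_S$ has one element, so the integral equals $\Gamma(1+1/d)w_\alpha(r)$. For $0\le i<s$, let $g_i$ count the variables outside $S$ that have exactly $i$ variables of $S$ above them. By (4),
$$\log_2w_\alpha(r)=s2^{-s}+\sum_ig_i(2^{-s}-2^{-i}).$$
Each vector $(g_0,\dots,g_{s-1})$ of nonnegative integers comes from $s!$ injections. Sum the geometric series. □

For example, $h=x_1$ over $\mathbb F_2$ has $E(\lambda_{h,\mathcal L})\sim(1+\sqrt2)\sqrt\pi\,2^{n/2}/n$.

### 3.3 Typical lex orders and $E(\kappa_{h,\mathcal L})$

The mean in Theorem 11 comes from rare orders, in which the variables of a critical monomial are near the top. To describe the other orders, define for $\bar u\in[0,\infty)^K$
$$\Lambda_h(\bar u)=\max_\alpha\int_0^\infty\Big(1-\prod_{i\in K:\,u_i\ge z}\frac1{\alpha(i)+1}\Big)dz,$$
where the maximum is over the monomials of $h$. This function is Lipschitz and homogeneous of degree one, and $\frac12\max_iu_i\le\Lambda_h(\bar u)\le\max_iu_i$. So the volume $V_h$ of $\{\bar u:\Lambda_h(\bar u)\le1\}$ lies in $[1,2^k]$.

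By (2), $\tau_h$ depends only on $\rho\restriction K$. At most $k$ terms of (2) have $b_j>1$, so
$$\log_q\tau_h=\Lambda_h(\rho\restriction K)+O(1).\tag{7}$$

**Theorem 13** *(i) The variable $\frac1n\log_q\lambda_{h,\mathcal L}$ converges in distribution to $\Lambda_h(U)$, where $U$ is uniform on $[0,1]^K$.*

*(ii) We have*
$$E(\kappa_{h,\mathcal L})=\frac{1+o(1)}{V_h}\left(\frac n{k\log_qn}\right)^k.$$

**Proof:** By Theorem 9(iii), $\log_q(\lambda_{h,\mathcal L}/\tau_h)$ is bounded in probability. Since $(\rho\restriction K)/n$ converges in distribution to $U$, part (i) follows from (7).

For (ii), we first count the injections $\rho:K\to\mathbb Z^+$ with $\log_q\tau_h\le\ell$, where $\ell\geq0$. Their number is
$$V_h\ell^k+O((1+\ell)^{k-1}).\tag{8}$$
Indeed, attach a unit cube to each lattice point and use (7), the Lipschitz property and homogeneity. The noninjective maps in the relevant range number $O((1+\ell)^{k-1})$. For $\ell=O(\ln n)$ and large $n$, all the counted injections take their values in $[n]$.

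Let $p_m$ be the fraction of lex orders for which $h$ is returned on $D_m$. Let $\bar p_m$ be the fraction with $\tau_h\le m$. By Theorem 9(iii), $E|p_m-\bar p_m|$ is at most a constant times the average of $q^{-|\log_q\tau_h-\log_qm|}$ over lex orders. Group the orders by the integer part $j$ of $|\log_q\tau_h-\log_qm|$. By (8), uniformly for $m\le n^k$,
$$E|p_m-\bar p_m|=O\Big(n^{-k}\sum_{j\ge0}q^{-j}(1+j+\ln m)^{k-1}\Big)=O\big(n^{-k}(\ln n)^{k-1}\big).\tag{9}$$

Put $a=V_h(k\log_qn/n)^k$, fix $v>0$, and let $N=\lfloor v/a\rfloor$. By (8), $\sum_{m\le N}\bar p_m\to v$ and $\bar p_N\to0$. By (9), $\sum_{m\le N}p_m\to v$ and $\max_{m\le N}p_m=p_N\to0$ in probability. Hence
$$Pr(\kappa_{h,\mathcal L}>N)=E\prod_{m\le N}(1-p_m)\to e^{-v}.$$

Additional data cannot destroy success for a given order. Splitting the data and the orders into independent consecutive groups therefore gives $Pr(\kappa_{h,\mathcal L}>jN)\le Pr(\kappa_{h,\mathcal L}>N)^j$. So the variables $a\kappa_{h,\mathcal L}$ are uniformly integrable, and their means tend to one. □

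### 3.4 Preprocessing in the worst case

In this subsection $k$ and $q$ may vary with $n$. Let $H(p)=-p\ln p-(1-p)\ln(1-p)$, and put
$$\eta(Q)=QH(1/Q)=\ln Q+1-\sum_{j\ge1}\frac{Q^{-j}}{j(j+1)}.$$
The series shows that $\eta$ is increasing and that $\ln Q<\eta(Q)<\ln Q+1$ for $Q>1$. It also shows that $u\mapsto\eta(e^u)$ is strictly concave on $[0,\infty)$ and vanishes at $0$. Therefore
$$\eta(Q)/\ln Q\ \text{ is strictly decreasing for }Q>1.\tag{10}$$
Define
$$M(n,k,q)=\max\left\{\frac{k\ln n}{H(q^{-k})},\ kq^k\ln q\right\}.$$
By (10), this quantity increases with $k$.

The proof in [13] waits until every set of $2k$ variables is fully resolved. We will instead eliminate each wrong dependency set using only the data in one slice of $F^K$. The following lemma measures how quickly this happens.

**Lemma 14** *Let $0<\varepsilon\le1$, and let $Q\ge2$ and $r\ge(1+\varepsilon)\ln Q$ be integers. Throw $N_0$ white and $N_1$ black balls independently and uniformly into $Q$ boxes, where $N_0,N_1\ge r$ and $N_0+N_1\ge rQ$. The probability that no box receives both colors is at most*
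$$Q^{c}e^{-r\eta(Q)},\qquad\text{where }c=2+4\ln(2/\varepsilon).$$

**Proof:** Discarding balls can only increase the probability. So assume $N_0+N_1=rQ$ and $r\le N_1\le rQ-r$. A union bound over the set of boxes that receive black balls gives the estimate
$$\sum_{j=1}^{Q-1}\binom Qj\Big(\frac jQ\Big)^{N_1}\Big(1-\frac jQ\Big)^{rQ-N_1}.$$
This sum is convex in $N_1$ and invariant under $N_1\mapsto rQ-N_1$. Hence it is largest at $N_1=r$. Next,
$$\frac jQ\Big(1-\frac jQ\Big)^{Q-1}=e^{-\eta(Q)}\,j\Big(1-\frac{j-1}{Q-1}\Big)^{Q-1}\le e^{-\eta(Q)}\,je^{-(j-1)}.$$
Put $\delta=1-(\ln Q)/r$, so that $\varepsilon/2\le\delta<1$. Using $\binom Qj\le Q^j/j!$, we bound the sum by
$$Qe^{-r\eta(Q)}\sum_{j\ge1}\frac1{j!}\big(je^{-\delta(j-1)}\big)^r.$$
If $r\ge4\ln Q$, then $\delta>\ln2$, and $je^{-\delta(j-1)}\le1$ for all $j\geq1$. If $r<4\ln Q$, we use
$$je^{-\delta(j-1)}\le\frac j{1+\delta(j-1)}\le\frac1\delta\le\frac2\varepsilon.$$
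In both cases the $r$-th power is at most $Q^{4\ln(2/\varepsilon)}$. Finally, $\sum_{j\ge1}1/j!<2\le Q$. □

**Theorem 15** *For every $\varepsilon>0$ there is $n_0$ such that the following hold for all $n\ge n_0$, all finite fields $F$ and all $1\le k\le n$.*

*(i) For every implementation of the LS-algorithm with preprocessing and every $h$ with $|supp(h)|\le k$,*
$$E(\lambda_h^+)\le(1+\varepsilon)M(n,k,q).$$

*(ii) For every algorithm $A$ there is an $h$ with $|supp(h)|\le k$ and*
$$E(\lambda_h^A)\ge(1-\varepsilon)M(n,k,q).$$

**Proof:** Write $M=M(n,k,q)$ and
$$\theta=\frac M{q^k}=\max\left\{\frac{k\ln n}{\eta(q^k)},\ k\ln q\right\}.$$
Then $k\le2\theta$. Multiplying the two entries of the maximum gives
$$\theta^2\ge k\ln n\cdot\frac{k\ln q}{1+k\ln q}\ge\frac25\ln n.$$
So $\theta\to\infty$ uniformly in $k$ and $q$. All $o(1)$ terms below are uniform in the same sense. Fix $0<\varepsilon<1$. It suffices to prove (i) with the factor $(1+\varepsilon)^2+o(1)$ and (ii) with the factor $1-\varepsilon-o(1)$.

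*Part (i).* A constant $h$ is returned at step one. Since $M$ increases with $k$, we may assume $|K|=k$. Put
$$r=\lceil(1+\varepsilon)\theta\rceil,\qquad m=\lceil(1+\varepsilon)rq^k\rceil.$$
For each $i\in K$, choose $\bar u_i,\bar v_i\in F^K$ that differ only in coordinate $i$ and satisfy $h(\bar u_i)\ne h(\bar v_i)$. For each $S\subsetneq K$, choose $i(S)\in K\setminus S$, and let $\bar a_S$ be the common restriction of $\bar u_{i(S)}$ and $\bar v_{i(S)}$ to $S$. Consider three events about the first $m$ inputs, counted with multiplicity.

(a) The inputs fully resolve $K$.

(b) Each $\bar u_i$ and each $\bar v_i$ is the restriction to $K$ of at least $r$ inputs.

(c) For each $S\subsetneq K$, at least $rq^{k-|S|}$ inputs restrict to $\bar a_S$.

Event (a) fails with probability at most $q^ke^{-m/q^k}\le e^{-\varepsilon\theta}$. By (1), event (b) fails with probability at most $2ke^{-\varepsilon^2r/4}$. Event (c) fails with probability at most
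$$\sum_{j=1}^k\binom kje^{-\varepsilon^2rq^j/4}\le\sum_{j\ge1}\big(ke^{-\varepsilon^2r/4}\big)^j.$$
All three bounds are $o(1)$, because $k\le2r$.

Condition on the $K$-coordinates of the inputs, and suppose (a)–(c) hold. The outputs are now fixed, while the other coordinates remain independent and uniform. Let $L\neq K$ with $|L|\le k$. Put $S=L\cap K$ and $j=k-|S|$. Then $j\geq 1$ and $|L\setminus K|\le j$.

Regard each input that restricts to $\bar a_S$ as a ball. Color it black if its output is $h(\bar u_{i(S)})$, and white otherwise. Its box in $F^j$ is its restriction to $L\setminus K$, padded if necessary with new independent uniform coordinates. If $L$ is a dependency set, then no box receives both colors.

By (b), (c) and $r\ge(1+\varepsilon)k\ln q$, Lemma 14 applies with $Q=q^j$. Using (10), we see that $L$ is a dependency set with probability at most
$$q^{cj}e^{-r\eta(q^j)}\le\big(q^ce^{-r\eta(q^k)/k}\big)^j\le\big(q^{c-\varepsilon\theta}/n\big)^j.$$
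The last step uses $\theta\eta(q^k)/k\ge\ln n$ and $\eta(q^k)/k\ge\ln q$. For each $j$ there are at most $k^j(n-k+1)^j\le(kn)^j$ sets $L$. So the probability that any of them is a dependency set is at most
$$\sum_{j\ge1}\big(kq^{c-\varepsilon\theta}\big)^j=o(1).$$

Thus $D_m$ determines $h$ with probability $1-o(1)$. Split the data into consecutive groups of $m$ points, and wait for the first group that determines $h$. By Proposition 4,
$$E(\lambda_h^+)\le\frac m{1-o(1)}=\big((1+\varepsilon)^2+o(1)\big)M.$$

*Part (ii).* Let $m=\lfloor(1-\varepsilon)M\rfloor$. We choose $h$ at random and show that $Pr(\lambda_h^A\le m)=o(1)$, uniformly in $A$. By conditioning on its random choices, we may assume $A$ is deterministic.

**Case 1:** $\theta=k\ln q$.

Then $Q=q^k\to\infty$. Let $h$ be a uniformly random function of $x_1,\dots,x_k$. Let $U$ count the points of $F^k$ that are not restrictions of inputs in $C_m$. We have $E(U)=Q(1-1/Q)^m\ge Q^\varepsilon/2$. The events counted by $U$ are pairwise negatively correlated, so $Var(U)\le E(U)$. Hence $U\ge Q^\varepsilon/4$ with probability $1-o(1)$.

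Given the first $m$ data points, $h$ is uniform among $q^U$ functions, of which $A$ has named at most $m$. The claim follows because $m\le Q\ln Q=o(2^{Q^\varepsilon/4})$.

**Case 2:** $\theta=k\ln n/\eta(q^k)>k\ln q$.

Then $k\ln n\ge(k\ln q)^2$. This gives $k\le3\ln n$ and $\ln M\le\sqrt{k\ln n}+\ln(k\ln n)$. Consequently
$$m=n^{o(k)},\qquad\binom nk\ge(n/k)^k=n^{(1-o(1))k}.$$
Let $h=\prod_{i\in K}(1-x_i^{q-1})$, where $K$ is a uniformly random set of size $k$. The outputs are independent, and each equals $1$ with probability $p=q^{-k}\le1/2$ and $0$ otherwise.

Call a sequence in $\{0,1\}^m$ *light* if it has at most $(1+\varepsilon)mp$ ones. Since $mp\to\infty$, the output sequence is light with probability $1-o(1)$. Each light sequence has probability at least $e^{-(1+\varepsilon)mH(p)}\ge n^{-(1-\varepsilon^2)k}$, so there are at most $n^{(1-\varepsilon^2)k}$ of them.

Fix the inputs, which are independent of $K$. Over all light output sequences, $A$ names at most $mn^{(1-\varepsilon^2)k}=o\big(\binom nk\big)$ polynomials in its first $m$ steps. The probability that $h$ is among them is $o(1)$. □

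**Corollary 16** *For large $n$, the maximum of $E(\lambda_h^+)$ over $|supp(h)|\le k$ is $\Theta\big(q^k(\log_qn+k\ln q)\big)$, with absolute implied constants.*

**Proof:** We have $k\ln n/H(q^{-k})=q^k\log_qn\cdot\ln(q^k)/\eta(q^k)$. The last quotient lies in $[\frac12,1)$, by (10) and $\eta(2)=2\ln 2$. □

### 3.5 Preprocessing for an individual function

Fix $F$ and a nonconstant $h$ again. For a permutation $\pi$ of $[n]$, let $h^\pi$ be obtained from $h$ by replacing each $x_i$ with $x_{\pi(i)}$. Define
$$opt_h(n)=\inf_A\frac1{n!}\sum_\pi E(\lambda^A_{h^\pi}).$$
This is the data requirement of the best algorithm designed for $h$, when only the names of the variables are unknown.

Let $X$ be uniform on $F^K$. For $S\subsetneq K$, put $j_S=k-|S|$. Let $H_S$ be the conditional entropy of $h(X)$ given $X\restriction S$, with natural logarithms. It is positive because $h$ depends on every variable in $K$. Put
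$$\gamma_h=\max_{S\subsetneq K}\frac{j_S}{H_S}.$$

**Theorem 17** *With implied constants that depend only on $F$ and $h$:*

*(i) Every implementation satisfies $E(\lambda^+_{h^\pi})\le opt_h(n)+O(1)$ for every $\pi$.*

*(ii) We have $opt_h(n)=\gamma_h\ln n+O(\sqrt{\ln n})$. If only one $S$ attains the maximum in $\gamma_h$, then the error is $O(1)$.*

**Proof:** Assume $n\ge2k$. For $S\subsetneq K$ and $g:F^S\times F^{j_S}\to F$, define
$$z_{S,g}(\bar x)=-\ln Pr\big(g(\bar x\restriction S,X')=h(\bar x)\big)\in[0,\infty],$$
where $X'$ is uniform on $F^{j_S}$. Put $Z_{S,g}(m)=\sum_{t\le m}z_{S,g}(\bar x(t))$. Let $\sigma_{S,g}$ be the first $m$ with $Z_{S,g}(m)\ge j_S\ln n$.

When $g$ is $h$ itself, viewed as a function on $F^S\times F^{K\setminus S}$, we write $z_S$, $Z_S$ and $\sigma_S$. The function $z_S$ takes values in $[0,k\ln q]$ and has mean $H_S$. Put $\sigma=\max_S\sigma_S$ and $\sigma^*=\max_{S,g}\sigma_{S,g}$. We will show that
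$$E(\lambda^+_{h^\pi})\le E(\sigma)+O(1)\quad\text{and}\quad opt_h(n)\ge E(\sigma)-O(1).\tag{11}$$
These imply (i). They also imply $opt_h(n)=E(\sigma)+O(1)$, since an implementation is itself an algorithm.

*The stopping times.* By Gibbs' inequality, either $z_{S,g}=z_S$ or $E(z_{S,g})>H_S$. In the second case, apply Lemma 7(ii) to both sums, with $a$ strictly between the reciprocals of the two means. This gives $E(\sigma_{S,g}-\sigma_S)_+=O(1)$. There are $O(1)$ pairs $(S,g)$, so
$$E(\sigma^*)=E(\sigma)+O(1).$$
Lemma 7(i) gives $E(\sigma)=\gamma_h\ln n+O(\sqrt{\ln n})$. If $S_0$ is the only maximizer, then Lemma 7(ii) gives $E(\sigma_S-\sigma_{S_0})_+=O(1)$ for all $S$. In that case $E(\sigma)=E(\sigma_{S_0})+O(1)=\gamma_h\ln n+O(1)$. Thus (ii) also follows from (11).

*The upper bound.* Renaming variables does not change $E(\sigma)$, so we treat $h$ itself. A *rival* is a triple $(S,g,J)$ with $J\subseteq[n]\setminus K$ and $|J|=j_S$. It *survives* as long as $g(\bar x\restriction S,\bar x\restriction J)$ is a model for the data. If some $L\ne K$ with $|L|\le k$ is a dependency set, then a rival with $S=L\cap K$ and $J\supseteq L\setminus K$ survives.

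Condition on the $K$-coordinates of all inputs; they determine $\sigma^*$. A given rival survives step $\sigma^*$ with conditional probability $e^{-Z_{S,g}(\sigma^*)}\le n^{-j_S}$. So the expected number of survivors at that step is $O(1)$.

The function of a rival omits a variable of $K$. It therefore differs from $h$, and does so on at least a fraction $q^{-2k}$ of all inputs. Since $\sigma^*$ is a stopping time, each survivor is eliminated after at most $q^{2k}$ further steps on average. Fully resolving $K$ also takes $O(1)$ steps on average. Proposition 4 now gives $E(\lambda_h^+)\le E(\sigma^*)+O(1)$.

*The lower bound.* Let $\pi$ be uniform and let $h^\pi$ generate the data. Compute $Z_S$ and $\sigma_S$ from the relabeled inputs $(x_{\pi(i)}(t))_{i\in K}$. Put $\lambda=\lambda^A_{h^\pi}$. We may assume that $A$ is deterministic and that $E(\lambda)<\infty$.

Fix $S$ and $m$. Condition on $\pi\restriction S$, on the $\pi(S)$-coordinates of the first $m$ inputs, and on the first $m$ outputs. This determines $Z_S(m)$. It leaves $\pi\restriction(K\setminus S)$ uniform among the injections into $[n]\setminus\pi(S)$.

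Given this injection as well, the array of remaining input coordinates is uniform on the arrays that produce the given outputs. These form a fraction $e^{-Z_S(m)}$ of all arrays. So the joint conditional law of the injection and the array is at most $e^{Z_S(m)}$ times the law under which they are independent and uniform. Under the latter law, the polynomial named at step $m$ has support $\pi(K)$ with probability at most $\binom{n-|S|}{j_S}^{-1}=O(n^{-j_S})$.

Summing over $m$, we obtain for every real $\ell$
$$Pr(Z_S(\lambda)\le\ell)\le O(n^{-j_S})\;E\sum_{m:\,Z_S(m)\le\ell}e^{Z_S(m)}=O(n^{-j_S}e^\ell).$$
The last step holds because $Z_S$ spends $O(1)$ expected steps in any interval of length one, by Lemma 7(i) applied from its first visit. Integrating over $\ell\le j_S\ln n$ gives
$$E(j_S\ln n-Z_S(\lambda))_+=O(1).$$

Given $\pi$, the variable $\lambda$ is a stopping time. Applying Lemma 7(i) from step $\lambda$ onward yields
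$$E(\sigma_S-\lambda)_+\le\frac{E(j_S\ln n-Z_S(\lambda))_++k\ln q}{H_S}=O(1).$$
Since $\sigma\le\lambda+\sum_S(\sigma_S-\lambda)_+$, we get $E(\lambda)\ge E(\sigma)-O(1)$. The constant does not depend on $A$, which proves (11). □

**Corollary 18** *For fixed $F$ and $k\ge1$, every implementation satisfies*
$$\max_{|supp(h)|\le k}E(\lambda_h^+)=\frac{k\ln n}{H(q^{-k})}+O(1).$$
*No algorithm lowers this maximum by more than $O(1)$.*

**Proof:** Let $|K|=k$ and $S\subsetneq K$. For at least one value of $X\restriction S$, the output $h(X)$ is nonconstant. Its conditional probabilities are multiples of $q^{-j_S}$, so its entropy is at least $H(q^{-j_S})$. Thus
$$H_S\ge q^{-|S|}H(q^{-j_S})=q^{-k}\eta(q^{j_S}).$$
By (10), $j_S/H_S\le k/H(q^{-k})$, with strict inequality if $S\ne\emptyset$. So either $\gamma_h<k/H(q^{-k})$, or equality holds and the maximizer is unique. Functions with smaller support fall under the first alternative. Equality holds for $\prod_{i\in K}(1-x_i^{q-1})$.

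Up to renaming variables, there are finitely many functions to consider. Theorem 17 gives both assertions. □

## 4 Summary of results and discussion

For uniformly random inputs, we have obtained the following answers to Questions 5 and 6.

1. With preprocessing, the worst-case requirement for functions of at most $k$ variables is $(1+o(1))M(n,k,q)$. This holds uniformly in $k$ and $q$, and it is asymptotically optimal among all algorithms (Theorem 15).

2. For each fixed function with unknown variable labels, preprocessing is within an additive constant of the best algorithm for that function (Theorem 17). For fixed $k$ and $q$, the worst case is $k\ln n/H(q^{-k})+O(1)$ (Corollary 18).

3. With a given lex order, the requirement is within a factor $O(k\ln q)$ of the explicit number $\tau_h$ (Theorem 9).

4. With one random lex order, the requirement is asymptotic to $c_hn^{-s}q^{(1-1/d)n}$ (Theorem 11). No term order has a larger exponential rate (Proposition 10).

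5. With a new random lex order at each step, the requirement is asymptotic to $V_h^{-1}(n/(k\log_qn))^k$ (Theorem 13). This improves the bound $\binom nk+O(1)$ in Theorem 25(iii) of [13] by a factor of order $(\ln n)^k$.

Logarithmic data requirements for Boolean networks go back to Akutsu, Miyano and Kuhara [2]. In learning theory, functions of $k$ variables are called $k$-juntas. The standard union bound over all candidate functions [5] gives $q^k(k\ln n+O(q^k\ln q))$ data points, which already beats Theorem 49 of [13] for large $n$. For Boolean juntas, the order $2^k\log n$ is quoted for exhaustive search in [3], and is proved as a lower bound for nonadaptive queries in [7].

Beretta, Harms and Koch [4] determine, up to constant factors, the number of examples needed for approximate selection of variables under arbitrary input distributions. At the accuracy $2^{-k}$ that forces exact recovery of the support, their upper bound is $O\big(2^k(\sqrt{2^kL}+L)\big)$, where $L=\log\binom nk$.

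Item 1 adds the exact leading constant, over every finite field and for every growth rate of $k$. For $q=k=3$, the coefficient of $\ln n$ is $4374$ in the general bound of [13] and $81$ in the union bound. The true value is about $18.9$.

For a fixed function, the first-order expression $\gamma_h\ln n$ is not new. Formulas of this form belong to the theory of screening experiments surveyed by Malyutov [15], and appear for general observation models in [1] and [18]. Our proof borrows the use of information densities from this literature, and the use of their first passage times from variable-length coding [17]. The new point in item 2 is the bounded additive loss in the expected number of data points, achieved by an algorithm that knows neither the function nor $k$.

For items 3–5, the closest earlier results are those of [13]. Delgado-Eckert [10] studies the LS-algorithm on designed data sets. The binomial recursion in the proof of Theorem 9 also governs erasure probabilities for polar codes with Reed–Solomon kernels [16]. Here it is bounded in closed form and then averaged over orders of the variables.

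We have not treated graded term orders, or the time needed to find a minimum dependency set. The proofs also rely on independent uniform inputs. Time series data violate this assumption, and it would be useful to know for which networks item 2 remains true along trajectories.
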